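# Adaptive Sensor Placement with Sensors that Only Count

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the adaptive placement of interval sensors to detect the events of an inhomogeneous Poisson process, when each sensor reports how many events it detected but not where they occurred. With $U$ sensors and $T$ rounds, we show that the minimax regret is $\Theta(U^{1/3}T^{2/3})$, with no logarithmic factors. We then show that spare sensors can substitute for the missing locations. For fixed $U$, a single spare sensor lowers the regret against the best $U$-sensor placement to $\sqrt T(\log T)^{1+o(1)}$, and this power of the logarithm is exact. For general $U$, spare sensors begin to help once their number $V$ exceeds $U^{4/3}T^{-1/3}$. From there up to $V=U$, the regret is $\tilde\Theta(U\sqrt{T/V})$. Variants of Thompson sampling attain the upper bounds in Bayesian regret under every prior on bounded rates.

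## 1 Introduction

In this paper we ask what event locations are worth in adaptive sensor placement. In the model of Grant et al. (2019), a decision-maker repeatedly places $U$ sensors on disjoint subintervals of the unit interval. They earn one unit for each detected event of a Poisson process, pay for the length sensed, and observe the location of every detected event. Grant et al. give an $\tilde O(T^{2/3})$ bound on the Bayesian regret. They compare it with the $\Omega(T^{2/3})$ lower bound for continuum-armed bandits (CABs), noting that the locations are information which a CAB does not supply.

Many sensors do not supply it either. A radiation counter, or a base station reporting its load, returns one number for the whole region it covers. Histogram inference then breaks down, because a sensor covering many bins does not reveal which bins its events came from.

The decision-maker also faces a new dilemma. Long sensors collect reward, but only short sensors measure the rate accurately at fine scales. A sensor that is shortened in order to measure is no longer available to collect. We show that this competition for sensors forces regret of order $T^{2/3}$, and that one sensor more than the benchmark uses is enough to change the exponent to $1/2$.

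Section 2 discusses earlier work and Section 3 gives the model and algorithms. Section 4 states the results and proves the upper bounds, and Section 5 proves the lower bound. Supporting lemmas are proved in the appendix.

### 1.1 Principal Contributions

This work provides: (i) the minimax regret for counting sensors, up to a constant factor, for all $U\le T$; (ii) the trade-off between regret and the number of spare sensors, including the threshold below which they do not help; (iii) a lower bound showing that, with any fixed number of spare sensors, a full factor of $\log T$ above $\sqrt T$ remains; (iv) an analysis of Thompson sampling (TS) that treats many spatial scales jointly, and so matches this factor up to $(\log\log T)^2$.

## 2 Related Work

The closest work is Grant et al. (2019). With the number of bins tuned to $U$, the leading term of their bound is of order $U^{1/3}T^{2/3}\sqrt{\log T}$. Grant et al. (2020) observe a count for each searched cell of a fixed grid, and Grant and Szechtman (2021) observe the locations of a thinned process. Mutný and Krause (2021, 2022) study event capture under kernel smoothness assumptions. We assume only that the rate is bounded.

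Treating the $2U$ endpoints as the arm of a generic Lipschitz CAB gives the exponent $(2U+1)/(2U+2)$ (Kleinberg, 2005; Kleinberg et al., 2008). Measurements aggregated over a region have been studied for sparse search (Ma et al., 2017) and for simple regret under Gaussian process priors (Zhang et al., 2022). To our knowledge, neither the minimax regret for counting sensors nor the effect of spare sensors has been studied.

A spare sensor plays a role like that of the second query in two-point bandit feedback (Agarwal et al., 2010). Eldowa et al. (2026) show that two-point feedback on Lipschitz losses gives regret $O(\sqrt T)$ in one dimension and $O(\sqrt T\log^{3/2}T)$ in two. Their results do not apply here, since the count in an interval of length $s$ fluctuates on the scale $\sqrt s$ rather than $s$. All spatial scales then contribute equally, and summing over them gives $\log^{3/2}T$ in our problem too. Our analysis goes below this.

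Our upper bounds build on the information-theoretic analysis of TS (Russo and Van Roy, 2016). The square-root potential of Audibert and Bubeck (2009) was brought into that analysis by Lattimore and Szepesvári (2019) and Bubeck and Sellke (2020), and Lemma 1 is a version of their argument. Passing from Bayesian to minimax bounds is also standard (see Lattimore and Szepesvári, 2019). Chaining under partial feedback appears in Cesa-Bianchi et al. (2017). Our stopping rules and dyadic grouping of scales borrow from the classical Calderón–Zygmund and Rademacher–Menshov arguments. The lower bound combines the change of measure of Auer et al. (2002) with the Hilbert kernel, which is also the source of the logarithm in triangular truncation (Kwapień and Pełczyński, 1970).

## 3 Model and solution

### 3.1 Reward and regret

In each round $t=1,\dots,T$, events arise on $[0,1)$ from an independent Poisson process with unknown measurable rate $\lambda:[0,1)\to[0,\lambda_{\max}]$. Write $\lambda(A)=\int_A\lambda$. The expected reward for sensing a set $A$ is
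$$r(A)=\lambda(A)-C|A|,$$
where $0<C<\lambda_{\max}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $C$ and $\lambda_{\max}$.

The decision-maker has $U+V$ sensors, where $U\ge1$ and $V\ge0$. In round $t$ they choose at most $U+V$ disjoint half-open intervals, which may be adjacent, with union $A_t$. They observe only the number of events in each interval.

Let $A^*$ maximise $r$ over unions of at most $U$ intervals. We define
$$Reg(T,\lambda)=\sum_{t=1}^T\mathbb E_\lambda\big(r(A^*)-r(A_t)\big),\qquad R^*(T,U,V)=\inf_{\text{policies}}\ \sup_\lambda\ Reg(T,\lambda).$$
The Bayesian regret $BReg(T)$ is the average of $Reg(T,\lambda)$ over a prior. The case $V=0$ is the problem of Grant et al. (2019) with the locations withheld. The case $V>0$ describes a decision-maker who owns more sensors than the best placement needs.

### 3.2 Inference

Fix any prior. Let $\mathcal F_t$ be the history before round $t$, including the policy's random choices. Write $\mathbb E_t$, $P_t$ and $\mathrm{Cov}_t$ for conditioning on $\mathcal F_t$, and put $\bar\lambda_t=\mathbb E_t\lambda$ and $\bar r_t=\mathbb E_t r$.

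Each algorithm fixes a grid of $K$ equal bins. A *grid set* is a union of bins, and its *components* are its maximal subintervals. Let $A^\circ$ be the best grid set with at most $U$ components, with ties broken in a fixed order. Rounding endpoints gives
$$r(A^*)-r(A^\circ)\le 2\lambda_{\max}U/K.\tag{1}$$
Each round begins with a Thompson sample $\tilde A_t$, drawn from the posterior law of $A^\circ$. The two algorithms differ in how they modify it to make the counts informative.

### 3.3 Thompson sampling without spare sensors

Let $n=\lceil\frac13\log_2(T/U)\rceil$ and $K=U2^n$. For $0\le i\le n$, divide $[0,1)$ into *cells of height $i$*, each consisting of $2^i$ consecutive bins. There are $U$ cells of height $n$.

Fix a grid set $A$ with at most $U$ components. Its *type* in a cell $B$ records whether it contains the first bin of $B$, whether it contains the last, and the number of components of $A\cap B$. Replacing $A\cap B$ by a set of the same type preserves the number of components of $A$.

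Let $G_B$ be the grid subset of $B$ of this type that maximises $\bar r_t$. It depends on $A$ only through the type. Substituting $G_B$ for $A\cap B$ needs no extra sensor and loses no posterior expected reward.

We classify cells as follows.

- A cell is *crowded* if it contains at least two entire components of $A$, and *sparse* otherwise. Bins are sparse, as are subcells of sparse cells. If $B$ is sparse, then $A\cap B$ has at most three components.
- A *root* is a maximal sparse cell. The roots partition $[0,1)$.
- A sparse cell $B$ is *mixed* if $\emptyset\ne A\cap B\ne B$.
- A mixed cell of height $i$ is *long* if the components of $A$ meeting it have total length greater than $2^{1+i/2}/U$. Otherwise it is *short*.

For a mixed cell $B$ with halves $B'$ and $B''$, put $G_B^+=G_{B'}\cup G_{B''}$ and $G_B^-=G_B$. Both have the same type in $B$ as $A$. When $A\cap B$ is empty or all of $B$, we have $G_B=A\cap B$. Telescoping from the roots down to the bins therefore gives
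$$\mathbb I_A=\sum_{B\text{ root}}\mathbb I_{G_B}+\sum_{B\text{ mixed}}\big(\mathbb I_{G_B^+}-\mathbb I_{G_B^-}\big).\tag{2}$$

Algorithm 1 has one experiment for short cells, one for long cells and one for roots. A component that does not exist is treated as empty, with count zero.

> **Algorithm 1: TS with perturbations**
>
> In round $t$, classify the cells for $A=\tilde A_t$, and draw $m$ uniformly from $\{1,2,3\}$. Run at most one of the following experiments, with the stated probabilities. If none is run, place a sensor on each component of $A$.
>
> - **Shift$(i)$**, for $1\le i\le n$, with probability $p_i=2^{-i/4}/16$. In each short cell $B$ of height $i$, draw an independent uniform sign $s_B$ and replace $A\cap B$ by $G_B^{s_B}$. Place a sensor on each component of the result.
> - **Survey$(i)$**, for $1\le i\le n$, with probability $2^{-n}p_i$. Draw a uniform sign $s$. Sense the $m$th component of $G_B^s$ in each long cell $B$ of height $i$, and nothing else.
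> - **Root$(i)$**, for $0\le i\le n$, with probability $q_i=2^{-(n+i)/2}/16$.
>   - If $i=n$, sense the $m$th component of $G_B$ in each root $B$ of height $n$, and nothing else.
>   - If $i<n$, start with a sensor on each component of $A$, and choose left or right uniformly. For each root $B$ of height $i$ that is the chosen half of its parent, withdraw the sensors on the components of $A$ contained in that parent. Then cut the $m$th component of $G_B$ out of the remaining sensors and give it a sensor of its own.

The probabilities of the experiments sum to less than one.

### 3.4 Thompson sampling with spare sensors

Suppose $1\le V\le U$. Let $L=\lceil\log_2T\rceil$ and $K=2^L$. A *cell of level $j$*, for $1\le j\le L$, is now a dyadic interval $D$ of length $2^{-j}$. Its parent $\hat D$ is the dyadic interval of twice the length that contains it.

The *pieces* of a grid set are the maximal cells contained in it. Within a component $[a,b)$, the pieces that are left halves of their parents form the *right chain*, and the others form the *left chain*. Each chain is ordered by decreasing length.

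If $D=[c,d)$ is in the right chain, then $d\le b\le d+|D|$ by maximality. Define its *tails* as $D^+=[c,b)$ and $D^-=[d,b)$, with the mirror-image definition for the left chain. Then
$$\lambda(D)=\lambda(D^+)-\lambda(D^-),\qquad |D^+|+|D^-|\le3|D|.\tag{3}$$
Either tail can be separated from its component by a single cut.

> **Algorithm 2: TS with splitting**
>
> In round $t$, place a sensor on each component of $\tilde A_t$, and number the components from left to right.
>
> - Draw, independently and uniformly, a level $j$, a side, a sign $s$, and a $V$-element subset of $\{1,\dots,U\}$.
> - Consider each component whose number is in the subset. If its chain on the chosen side has a piece $D$ of level $j$, split off the tail $D^s$ and give it a spare sensor.

This algorithm always senses exactly $\tilde A_t$. The spare sensors serve only to subdivide the counts.

## 4 Regret Bounds

In this section we state our main results and prove the upper bounds. Throughout, $1\le U\le T$ and
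$$V_0=U^{4/3}T^{-1/3}.$$

**Theorem 1.** *Algorithm 1 uses at most $U$ sensors, and for every prior it satisfies*
$$BReg(T)\lesssim U^{1/3}T^{2/3}.$$

**Theorem 2.** *Let $1\le V\le U$ and $T\ge16$. For every prior, Algorithm 2 satisfies*
$$BReg(T)\lesssim U\sqrt{T/V}\,\log T\,(\log\log T)^2.$$

**Theorem 3.** *For every $V\ge0$ there is a prior under which every policy with $U+V$ counting sensors satisfies*
$$BReg(T)\gtrsim U\sqrt{\frac{T}{V+V_0}}\ \log\Big(2+\frac{\min(V,U)}{V_0}\Big).$$
*Under this prior, $A^*$ is optimal among all measurable sets.*

**Corollary 1.** *The bounds of Theorems 1–3 also hold for $R^*(T,U,V)$. In particular,*
$$R^*(T,U,V)\asymp U^{1/3}T^{2/3}\qquad\text{for }0\le V\le V_0.$$
*For fixed $U$ and fixed $V\ge1$, the minimax regret is $\Omega(\sqrt T\log T)$ and $O(\sqrt T\log T(\log\log T)^2)$.*

Thus the rate given by Grant et al. (2019) can be attained with no locations and no logarithm, and without locations it cannot be improved. A sensor that reports locations can simulate any subdivision of itself, so Theorem 2 with $V=U$ gives $\tilde O(\sqrt{UT})$ in their model. The exponent $2/3$ therefore arises only when locations and spare sensors are both lacking. Theorem 3 also shows that, for fixed $U$, regret $O(\sqrt T)$ requires $\Omega(\log^2T)$ counting sensors.

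Both upper bounds start from the same decomposition. Given $\mathcal F_t$, the action $A_t$ is independent of $\lambda$, and $\tilde A_t$ has the law of $A^\circ$. Together with (1), this gives
$$BReg(T)\le\frac{2\lambda_{\max}UT}{K}+\sum_{t=1}^T\mathbb E\big(\bar r_t(\tilde A_t)-\bar r_t(A_t)\big)+\sum_{t=1}^T\mathbb E\,\Gamma_t,\tag{4}$$
where
$$\Gamma_t=\mathbb E_t\big(\lambda(A^\circ)-\bar\lambda_t(A^\circ)\big).$$
The three terms are the costs of discretisation, experimentation and learning.

We will write $\Gamma_t$ as a sum of covariances. Let $X_t$ be a bounded function of $\lambda$ and the history $\mathcal F_t$. Call it *$v$-estimable* if some $\mathcal F_{t+1}$-measurable $Y_t$ satisfies
$$\mathbb E(Y_t\mid\lambda,\mathcal F_t)=X_t,\qquad \mathbb E(Y_t^2\mid\lambda,\mathcal F_t)\le v.$$

**Lemma 1.** *Let $\mathcal E$ be an event determined by $\lambda$, and let $z_t=P_t(\mathcal E)$. Suppose that, for a constant $v$, $X_t$ is $(v/z_t)$-estimable whenever $z_t>0$. Then for every stopping time $\tau$,*
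$$\mathbb E\sum_{t=\tau}^T\mathrm{Cov}_t(\mathbb I_{\mathcal E},X_t)\le\sqrt{8vT}\ \mathbb E\big(\sqrt{z_\tau}\,\mathbb I\{\tau\le T\}\big).$$

### Proof of Theorem 1

A *label* $e$ specifies a cell $B$, a role (short, long or root), and the relevant types. These are the type in $B$ for a root, and the types in the two halves of $B$ otherwise. Only sparse cells have roles, so the number of labels per cell is bounded by an absolute constant.

Let $\mathcal E_e$ be the event that $A^\circ$ has label $e$. Let $X_t^e$ be $\lambda(G_B)$ for a root label, and $\lambda(G_B^+)-\lambda(G_B^-)$ otherwise. These sets are determined by $e$ and $\mathcal F_t$. Applying (2) to $A^\circ$ therefore gives
$$\Gamma_t=\sum_e\mathrm{Cov}_t(\mathbb I_{\mathcal E_e},X_t^e).$$

**Lemma 2.** *Algorithm 1 uses at most $U$ sensors and satisfies $\mathbb E_t(\bar r_t(\tilde A_t)-\bar r_t(A_t))\lesssim U/K$. For each height $i$ and role, at most $\nu$ of the events $\mathcal E_e$ occur at once, and $X_t^e$ is $(v/P_t(\mathcal E_e))$-estimable whenever $P_t(\mathcal E_e)>0$, with $\nu$ and $v$ as follows.*

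| Role | $\nu$ | $v$, up to a constant |
|---|---|---|
| short | $2U$ | $2^{3i/4}/U$ |
| long | $2^{-i/2}U$ | $2^{5i/4}/U$ |
| root | $U$ | $2^{i+(i-n)/2}/U$ |

There are $O(K2^{-i})$ labels of height $i$. By Lemma 1 with $\tau=1$ and Cauchy–Schwarz, those of a given role contribute at most
$$\sqrt{8vT}\sum_e\sqrt{P(\mathcal E_e)}\lesssim\sqrt{vT\cdot K2^{-i}\cdot\nu}.$$
Summing over roles and heights,
$$\sum_{t=1}^T\mathbb E\,\Gamma_t\lesssim\sqrt{KT}\sum_{i=0}^n\big(2^{-i/8}+2^{-(n-i)/4}\big)\lesssim\sqrt{KT}.$$
So (4) is $O(UT/K+\sqrt{KT})$. The result follows because $K\asymp U^{2/3}T^{1/3}$. ∎

### Proof of Theorem 2

The first term of (4) is $O(U)$ and the second is zero. It remains to bound the third by $O(U\sqrt{T/V}\,L\log^2L)$.

Let $\mathcal E_D$ be the event that $D$ is a piece of $A^\circ$. Then
$$\Gamma_t=\sum_D\mathrm{Cov}_t(\mathbb I_{\mathcal E_D},\lambda(D)).\tag{5}$$
Put $z_t(D)=P_t(\mathcal E_D)$ and $g_t(D)=z_t(D)/(U|D|)$. Call a nonempty set of consecutive pieces of a chain a *block*.

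**Lemma 3.** *(i) A chain has at most one piece of each level, and the parents of its pieces are nested. A block is determined by its smallest piece and the level of its largest piece.*

*(ii) Let $S$ be a set of cells of distinct levels, each with $g_t(D)>0$. Under Algorithm 2, $\sum_{D\in S}\lambda(D)$ is $v$-estimable with*
$$v\lesssim\frac LV\sum_{D\in S}\frac1{g_t(D)}.$$

In particular $\sum_Dz_1(D)\le2UL$, while $\sum_D|D|=L$. Applying Lemma 1 to each cell separately would now give $U\sqrt{T/V}\,L^{3/2}$. To improve on this, we use Lemma 1 only after $g_t$ has become extreme, and handle the other pieces in blocks.

Each $z_t(D)$ is a martingale. Optional stopping gives, for $x>0$,
$$P\Big(\max_{t\le T}g_t(D)\ge x\Big)\le\frac{z_1(D)}{xU|D|},\qquad P\Big(\mathcal E_D,\ \min_{t\le T}g_t(D)\le x\Big)\le xU|D|.\tag{6}$$
At time $t$, call a cell $D$

- *low* if $g_s(D)\le L^{-2}$ for some $s\le t$;
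- *high* if $g_s(D')\ge L^2$ for some $s\le t$ and some cell $D'$ whose parent contains $\hat D$;
- *live* if it is neither low nor high.

Let $\tau_D$ be the first time at which $D$ is not live. A cell never becomes live again.

**Cells that are not live.** By Lemmas 1 and 3, the terms of (5) with $t\ge\tau_D$ contribute at most a constant times
$$\sqrt{\frac{TLU}{V}}\ \sum_D\sqrt{|D|}\ \mathbb E\Big(\sqrt{z_{\tau_D}(D)}\,\mathbb I\{\tau_D\le T\}\Big).\tag{7}$$
If $D$ is low at $\tau_D$, then $z_{\tau_D}(D)\le U|D|/L^2$. This case contributes at most $\sqrt U$ to the sum in (7).

Let $\mathcal H$ be the union of the parents of all cells $D'$ with $\max_{t\le T}g_t(D')\ge L^2$. Every high cell lies in $\mathcal H$. By (6),
$$\mathbb E|\mathcal H|\le\sum_{D'}\frac{2z_1(D')}{L^2U}\le\frac4L.$$
By optional stopping and two applications of Cauchy–Schwarz, the high case contributes at most
$$\sum_D\sqrt{|D|\,P(D\subseteq\mathcal H)\,z_1(D)}\le\sqrt{L\,\mathbb E|\mathcal H|\cdot2UL}\le\sqrt{8UL}.$$
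Hence (7) is $O(UL\sqrt{T/V})$.

**Grouping the live pieces.** Number the pieces in each chain of $A^\circ$ as $1,2,\dots$. Call a block *standard* if its index set has the form $\{l2^j+1,\dots,(l+1)2^j\}$ for integers $l,j\ge0$. Each piece lies in at most $1+\log_2L$ standard blocks.

Call a block *active* at time $t$ if it is maximal among the standard blocks consisting of live pieces. The active blocks partition the live pieces. Since the set of live pieces only shrinks, each block is active during a set of consecutive rounds.

Few blocks are active at once. Parents along a chain are nested, so the high pieces form a final segment of the chain. If the chain has $l$ low pieces, its live pieces thus form at most $l+1$ runs, each of which splits into $O(\log L)$ active blocks. There are at most $2U$ chains, and by (6) the expected total number of low pieces is at most $U/L$. Therefore
$$\mathbb E\,\#\{\text{blocks active at time }t\}\lesssim U\log L.\tag{8}$$

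To keep track of second moments, define the nondecreasing weights
$$\omega_t(D)=\min\Big\{L^2,\ \max\Big(1,\ \max_{s\le t}\frac1{g_s(D)}\Big)\Big\},\qquad\omega_t(S)=\sum_{D\in S}\omega_t(D).$$
A live cell has $1/g_t(D)\le\omega_t(D)$. Integrating the second inequality of (6) gives
$$\mathbb E\sum_D\mathbb I_{\mathcal E_D}\,\omega_T(D)\le\sum_D\Big(z_1(D)+\int_1^{L^2}\frac{U|D|}{x}\,dx\Big)\lesssim UL\log L.\tag{9}$$

**The contribution of the active blocks.** The partition into active blocks changes over time, so we need a counterpart of Lemma 1 for changing events.

**Lemma 4.** *Let $\mathcal E_t$ be events determined by $\lambda$ and $\mathcal F_t$, such that the rounds in which they occur are always consecutive. Let $\gamma>0$, $M\ge e^2$ and $v$ be constants. Suppose that $P_t(\mathcal E_t)\le M\gamma$, and that $X_t$ is $v$-estimable whenever $P_t(\mathcal E_t)>0$. Then*
$$\mathbb E\sum_{t=1}^T\mathrm{Cov}_t(\mathbb I_{\mathcal E_t},X_t)\le4\sqrt{v\log(1+M)\,P\Big(\bigcup_t\mathcal E_t\Big)\sum_{t=1}^T\big(P(\mathcal E_t)+\gamma\big)}.$$

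For each possible block $S$ and each power of two $k\in[1,L^3]$, let
$$\mathcal E_t(S,k)=\{S\text{ is active at time }t\text{ and }k\le\omega_t(S)<2k\}.$$
The live terms of (5) sum to
$$\sum_{S,k}\mathrm{Cov}_t\Big(\mathbb I_{\mathcal E_t(S,k)},\ \sum_{D\in S}\lambda(D)\Big).$$

Liveness and the weights are determined by $\mathcal F_t$. So whenever $P_t(\mathcal E_t(S,k))>0$, Lemma 3 provides an estimator with $v\lesssim Lk/V$. In that case the smallest piece $D_S$ of $S$ is live, and so
$$P_t(\mathcal E_t(S,k))\le z_t(D_S)\le L^2U|D_S|.$$
We may therefore apply Lemma 4 with $\gamma_S=U|D_S|/L^3$ and $M=L^5$.

By Lemma 3, each cell is the smallest piece of at most $L$ blocks, and there are at most $2L$ values of $k$. Hence $\sum_{S,k}\gamma_S\le2U$. With (8), this gives
$$\sum_{S,k}\sum_{t=1}^T\big(P(\mathcal E_t(S,k))+\gamma_S\big)\lesssim TU\log L.$$
For a standard block $S$ of $A^\circ$, the values of $k$ that ever occur sum to at most $2\omega_T(S)$. Each piece lies in $O(\log L)$ standard blocks, so (9) gives
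$$\sum_{S,k}k\,P\Big(\bigcup_t\mathcal E_t(S,k)\Big)\lesssim UL\log^2L.$$
Summing Lemma 4 over $(S,k)$ and using Cauchy–Schwarz, the live terms contribute at most a constant times
$$\sqrt{\frac LV\log L\cdot UL\log^2L\cdot TU\log L}=U\sqrt{T/V}\,L\log^2L.$$
Together with the bound on (7), this proves the theorem. ∎

## 5 Lower Bound

We now construct rates for which the best right endpoint of each sensor is hidden in a flat region, at the peak of a logarithmic cusp in the reward. The height of the cusp accumulates over many scales. On average, however, a count reveals no more about it than it could about a single scale.

### Proof of Theorem 3

**The prior.** Put
$$\mu=\tfrac12\min(C,\lambda_{\max}-C),\qquad a=\frac1{8U},\qquad W=V+V_0,$$
$$w=\frac{\min(V,U)+V_0}{64U^2},\qquad h=\frac{c_0}{\sqrt{TW}},$$
where the constant $c_0\le1/128$ is chosen below. Since $V_0\le U$ and $V_0^{3/2}\sqrt T=U^2$, we have
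$$w\le a/4,\qquad w/h\ge2+\min(V,U)/V_0.\tag{10}$$
Define
$$\varphi(x)=h\log\frac{w}{\max(|x|,h)}\quad\text{for }|x|\le w,$$
and $\varphi(x)=0$ elsewhere. Its height is $\epsilon=h\log(w/h)\le w$. Its derivative is $f(x)=-(h/x)\,\mathbb I\{h<|x|<w\}$, so $|f|\le1$.

Divide $[0,1)$ into $U$ regions of length $8a$. In local coordinates, each region has a *core* $[0,a)$, a *plateau* $[a,5a)$ and a *gap* $[5a,8a)$. Independently for each region $u$, draw $\xi_u$ uniformly from $[2a,4a]$, and put $f_u(x)=f(x-\xi_u)$. Set $\lambda=C+\mu$ on the core, $\lambda=C+\mu f_u$ on the plateau, and $\lambda=C-\mu$ on the gap. Then $C/2\le\lambda\le\lambda_{\max}$.

Sensing $[0,\xi_u)$ in each region covers every point where $\lambda>C$ and none where $\lambda<C$. This placement is therefore optimal among all sets. The regret in round $t$ is
$$\delta_t=\mu\,|\text{cores}\setminus A_t|+\mu\,|\text{gaps}\cap A_t|+\mu\sum_u\Big(\epsilon-\int_{A_t}f_u\Big).\tag{11}$$
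Every term is nonnegative, since $|\int_Af_u|\le\epsilon$ for all $A$.

**Lemma 5.** *For every fixed measurable set $A$ and every fixed interval $I$,*
$$\mathbb E_{\xi_u}\int_Af_u\le\frac\epsilon4,\qquad\mathbb E_{\xi_u}\Big(\int_If_u\Big)^2\le64Uh^2\min(|I|,w).$$

We show that $BReg(T)\ge\mu UT\epsilon/2$, which with (10) proves the theorem. We may assume that $BReg(T)\le\mu UT\epsilon$.

**The supply of short sensors.** The count of a sensor $I$ has a law that depends on $f_u$ only if $I$ has an endpoint in plateau $u$. In that case, say that $I$ places *load* $\min(1,w/|I|)$ on region $u$. Let $Z_u$ be the total load on region $u$ over all rounds.

Call a sensor an *anchor* if it meets the left half of some core. A sensor meeting $k$ such half-cores covers $k-1$ entire gaps. By (11), each half-core that is missed entirely and each gap that is covered entirely costs at least $\mu a/2$. There are thus at least $U-2\delta_t/(\mu a)$ anchors in round $t$, and at most $V+16U\delta_t/\mu$ other sensors.

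An anchor with an endpoint in a plateau has length at least $a/2$. There are at most $16U$ of these, and each places load at most $16Uw$ on a region. Every sensor loads at most two regions, so
$$\mathbb E\sum_uZ_u\le2T\big(V+16U^2\epsilon+256U^2w\big)\le11TW.$$
With $b=88TW/U$, Markov's inequality gives
$$\frac1U\sum_uP(Z_u>b)\le\frac18.\tag{12}$$

**Change of measure.** Fix $u$ and condition on $(\xi_{u'})_{u'\ne u}$. Stop the interaction as soon as a placement is chosen that takes the load on region $u$ above $b$, before its counts are revealed. Let $P_{\xi_u}$ be the law of the stopped history. Let $Q$ be its law when $f_u$ is replaced by zero, which does not depend on $\xi_u$.

The counts of disjoint sensors are independent, and
$$\mathrm{KL}\big(\mathrm{Poisson}(m_0)\,\|\,\mathrm{Poisson}(m_1)\big)\le(m_0-m_1)^2/m_1.$$
Using $\lambda(I)\ge C|I|/2$, the chain rule and Lemma 5, we obtain
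$$\mathbb E_{\xi_u}\mathrm{KL}(Q\,\|\,P_{\xi_u})\le\frac{128\mu^2}{C}\,Uh^2b=\frac{128\cdot88\,\mu^2c_0^2}{C}.$$
Choose $c_0$ so that this is at most $1/128$. By Pinsker's and Jensen's inequalities, the total variation distance between $Q$ and $P_{\xi_u}$ then averages at most $1/16$.

The quantity
$$J_u=\mathbb I\{Z_u\le b\}\sum_{t=1}^T\int_{A_t}f_u$$
is a function of $\xi_u$ and the stopped history, and $|J_u|\le T\epsilon$. When the history is drawn from $Q$ independently of $\xi_u$, its mean is at most $T\epsilon/4$ by Lemma 5. Under the true law, therefore,
$$\mathbb E\sum_{t=1}^T\int_{A_t}f_u\le T\epsilon\Big(\frac14+\frac2{16}+P(Z_u>b)\Big).$$
Summing over $u$ and using (11) and (12) gives $BReg(T)\ge\mu UT\epsilon/2$. ∎

## 6 Conclusion

We have determined the minimax regret of sensor placement when sensors only count, and have shown how spare sensors compensate for the missing locations. With none to spare, the regret is $\Theta(U^{1/3}T^{2/3})$. For fixed $U$, one spare sensor brings it to $\sqrt T(\log T)^{1+o(1)}$.

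Some gaps remain. When $V\le U$ exceeds $V_0$ by a fixed power of $T$, our bounds differ by a factor of order $(\log\log T)^2$. Closer to the threshold they can differ by a further logarithm. We have not optimised the dependence on $C$ and $\lambda_{\max}$.

The algorithms are explicit given the prior and the horizon, but they use posteriors that are in general not conjugate. The prior-free policies of Corollary 1 come from a minimax argument. It would be useful to find computationally efficient policies with the same guarantees.

## Appendix A: Regret bound proofs

We use two elementary facts. First, the number $N$ of events in a set $A\subseteq[0,1)$ satisfies
$$\mathbb E(N^2\mid\lambda)\le\sigma^2|A|,\qquad\text{where }\sigma^2=\lambda_{\max}+\lambda_{\max}^2.\tag{13}$$

Second, let $\mathcal E$ be determined by $\lambda$ and $\mathcal F_t$, and let $X_t$ be $v$-estimable with estimator $Y_t$, where $v$ is $\mathcal F_t$-measurable. For $\gamma\ge0$ put
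$$y=P_t(\mathcal E),\qquad y'=P_{t+1}(\mathcal E),\qquad H_t=\mathbb E_t\big(\sqrt{y'+\gamma}-\sqrt{y+\gamma}\big)^2.$$
Conditioning on $(\lambda,\mathcal F_t)$ and on $\mathcal F_{t+1}$ respectively shows that
$$\mathrm{Cov}_t(\mathbb I_{\mathcal E},X_t)=\mathbb E_t\big((\mathbb I_{\mathcal E}-y)Y_t\big)=\mathbb E_t\big((y'-y)Y_t\big).$$
In the same way, $\mathbb E_t(y'Y_t^2)=\mathbb E_t(\mathbb I_{\mathcal E}Y_t^2)\le yv$. Writing $y'-y$ as a difference of squares and applying Cauchy–Schwarz gives
$$\mathrm{Cov}_t(\mathbb I_{\mathcal E},X_t)\le\sqrt{2H_t\,\mathbb E_t\big((y'+y+2\gamma)Y_t^2\big)}\le2\sqrt{H_t\,(y+\gamma)\,v}.\tag{14}$$

### Proof of Lemma 1

The process $\sqrt{z_t}$ is a nonnegative supermartingale. Put $d_t=\sqrt{z_t}-\mathbb E_t\sqrt{z_{t+1}}\ge0$. With $\gamma=0$ we have $H_t=2\sqrt{z_t}\,d_t$. So (14) bounds the covariance in round $t$ by $(8v\sqrt{z_t}\,d_t)^{1/2}$. This also holds when $z_t=0$, as the covariance then vanishes.

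Let $\kappa=\mathbb E(\sqrt{z_\tau}\,\mathbb I\{\tau\le T\})$. The supermartingale property gives $\mathbb E\sum_{t=\tau}^T\sqrt{z_t}\le T\kappa$, and telescoping gives $\mathbb E\sum_{t=\tau}^Td_t\le\kappa$. The lemma follows by Cauchy–Schwarz. ∎

### Proof of Lemma 2

*Numbers of cells.* Fix a height $i$. A component of $A$ covers every cell it meets, except possibly the first and the last. It therefore meets at most two mixed cells. This gives at most $2U$ mixed cells and, since $|A|\le1$, at most $2^{-i/2}U$ long cells.

There are at most $U/2$ crowded cells of any height. A root of height $i<n$ has a crowded parent, so there are at most $U$ such roots. There are only $U$ cells of height $n$.

*Number of sensors.* Shift preserves types, and hence the number of components. Survey and Root$(n)$ use at most $U$ sensors by the counts above. In Root$(i)$ with $i<n$, the parents involved are disjoint and crowded. In each, at least two sensors are withdrawn. Cutting out the target interval adds at most one sensor, and sensing it adds at most one more.

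*Cost.* Both $G_B^+$ and $G_B^-$ have $\bar r_t$-value at least that of $A\cap B$, so Shift has nonpositive cost. Any other experiment costs at most $\lambda_{\max}|A\triangle A_t|$.

For Survey we use $|A\triangle A_t|\le1$. For $i<n$, Root$(i)$ changes $A$ only inside crowded cells of height $i+1$, whose total length is at most $(U/2)2^{i+1}/K=2^{i-n}$. This bound also holds for $i=n$. The expected cost is thus at most
$$\lambda_{\max}\Big(\sum_{i=1}^n2^{-n}p_i+\sum_{i=0}^nq_i2^{i-n}\Big)\lesssim2^{-n}=U/K.$$

*Estimators.* Fix a label $e$ with cell $B$ of height $i$, so that $|B|=2^{i-n}/U$. Put $z=P_t(\mathcal E_e)$. Given $\lambda$ and $\mathcal F_t$, the sample $\tilde A_t$ has label $e$ with probability $z$. Set $Y_t=0$ unless $\tilde A_t$ has label $e$ and the experiment for that role and height is run. In that case define $Y_t$ as follows.

For a short label, let $N$ be the total count of the sensors meeting $B$, and set $Y_t=2s_BN/(p_iz)$. These sensors cover $G_B^{s_B}\cup O$, where $O$ lies outside $B$. The set $O$ does not depend on $s_B$, because $G_B^+$ and $G_B^-$ agree on the first and last bins of $B$. Averaging over $s_B$ cancels $\lambda(O)$, so $Y_t$ is unbiased.

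Shift does not change which cells of height $i$ are completely covered. Hence $O$ extends beyond the original components meeting $B$ by at most one cell on each side. It follows that
$$|G_B^{s_B}\cup O|\le2^{1+i/2}/U+3|B|\le5\cdot2^{i/2}/U.$$
By (13), we may take $v\lesssim2^{i/2}/(Up_i)\lesssim2^{3i/4}/U$.

For a long label, let $N$ be the count in the selected component of $G_B^s$, and set $Y_t=6sN/(2^{-n}p_iz)$. Averaging over the six values of $(s,m)$ shows that $Y_t$ is unbiased. By (13), we may take $v\lesssim2^n|B|/p_i\lesssim2^{5i/4}/U$.

For a root label, let $N$ be the count in the selected component of $G_B$. If $i=n$, set $Y_t=3N/(q_nz)$. If $i<n$, set $Y_t=6N/(q_iz)$ when $B$ is on the chosen side, and $Y_t=0$ otherwise. Again $Y_t$ is unbiased, and we may take $v\lesssim|B|/q_i\lesssim2^{i+(i-n)/2}/U$. ∎

### Proof of Lemma 3

(i) Any piece determines whether its chain is a left or a right chain. By symmetry, consider the right chain of a component $[a,b)$. If the component is $[0,1)$, the chain has a single piece. Otherwise, maximality implies that the parent of every piece in the chain contains the point $b$. So there is at most one piece per level, and the parents are nested.

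Suppose a block has largest piece of level $j$ and smallest piece $D$ of level $j'$. For $j\le i\le j'$, let $Q_i$ be the dyadic interval of length $2^{1-i}$ containing $b$. It lies in the parent of the largest piece, so its left endpoint is at least $a$. The chain therefore has a piece of level $i$ exactly when $b$ lies in the right half of $Q_i$, and that piece is the left half of $Q_i$. Since $b$ lies in the sibling of $D$, both $Q_i$ and the half containing $b$ are determined by $D$.

(ii) If the algorithm selects $D$ with sign $s$, let $N$ be the count in the tail $D^s$, and set
$$Y_t(D)=\frac{4LU}{Vz_t(D)}\,sN.$$
Otherwise set $Y_t(D)=0$. Given any sample that has $D$ as a piece, $D$ is selected with each sign with probability $V/(4LU)$. By (3) and (13), $Y_t(D)$ is unbiased for $\lambda(D)$, with second moment at most
$$\frac{4LU}{Vz_t(D)}\cdot3\sigma^2|D|=\frac{12\sigma^2L}{Vg_t(D)}.$$
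Only one level is used in each round. So $Y_t(D)Y_t(D')=0$ for cells of distinct levels, and the second moments add. ∎

### Proof of Lemma 4

Put $y_t=P_t(\mathcal E_t)$ and $y_t'=P_{t+1}(\mathcal E_t)$, with $\mathcal E_0=\emptyset$ and $y_0'=0$. Let $\eta=1/\log(1+M)\le1/2$ and $\phi(y)=(y+\gamma)^{1-\eta}$.

The weighted AM–GM inequality gives, for $x\ge0$,
$$x^{1-\eta}\le(1-2\eta)x+2\eta\sqrt x,$$
which is the refinement of Young's inequality in Kittaneh and Manasrah (2010). Apply it to $x=(y_t'+\gamma)/(y_t+\gamma)$, which has conditional mean one. This yields $1-\mathbb E_tx^{1-\eta}\ge\eta\,\mathbb E_t(\sqrt x-1)^2$. Since $y_t+\gamma\le(1+M)\gamma$, we obtain
$$\phi(y_t)-\mathbb E_t\phi(y_t')\ge\eta(y_t+\gamma)^{-\eta}H_t\ge\frac{\eta}{e}\,\gamma^{-\eta}H_t.$$

The function $\phi$ is increasing and $\gamma^{-\eta}$-Lipschitz, and $y_t\le y_{t-1}'+P_t(\mathcal E_t\setminus\mathcal E_{t-1})$. Hence
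$$\mathbb E\sum_{t=1}^T\big(\phi(y_t)-\phi(y_t')\big)\le\mathbb E\sum_{t=1}^T\big(\phi(y_t)-\phi(y_{t-1}')\big)\le\gamma^{-\eta}\sum_{t=1}^TP(\mathcal E_t\setminus\mathcal E_{t-1}).$$
The last sum equals $P(\bigcup_t\mathcal E_t)$, because the events occur in consecutive rounds. Combining the two displays,
$$\sum_{t=1}^T\mathbb EH_t\le e\log(1+M)\,P\Big(\bigcup_t\mathcal E_t\Big).$$
The lemma now follows from (14), Cauchy–Schwarz and $2\sqrt e\le4$. ∎

### Proof of Lemma 5

Integrating over $\xi_u$ and using $w\le a/4$,
$$\mathbb E_{\xi_u}\int_Af_u=\frac1{2a}\int_A\big(\varphi(x-2a)-\varphi(x-4a)\big)\,dx\le\frac{2w\epsilon}{2a}\le\frac\epsilon4.$$

For the second claim, let $F(\xi)=\int_If(x-\xi)\,dx$ for $\xi\in\mathbb R$. The Fourier transform of $f$ satisfies
$$\Big|\int f(x)e^{-\mathrm i\zeta x}\,dx\Big|=2h\,\Big|\int_h^w\frac{\sin\zeta x}{x}\,dx\Big|\le4h,$$
because $0\le\int_0^y(\sin x)/x\,dx\le2$ for all $y\ge0$. Plancherel's theorem therefore gives $\|F\|_2^2\le16h^2|I|$.

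Also, $F$ is the difference of two translates of $\varphi$, so
$$\|F\|_2^2\le4\|\varphi\|_2^2\le8h^2\int_0^w\log^2(w/x)\,dx=16h^2w.$$
The density of $\xi_u$ is at most $1/(2a)=4U$, which gives the claim. ∎

## Appendix B: From Bayesian to minimax regret

### Proof of Corollary 1

The lower bound is immediate from Theorem 3. For either upper bound, fix the grid of the corresponding algorithm and consider all policies whose sensors are unions of bins. The regret $\rho(\pi,\psi)$ of such a policy $\pi$ relative to $A^\circ$ depends on $\lambda$ only through its vector of bin averages $\psi\in[0,\lambda_{\max}]^K$.

The laws of all bin counts under $\psi$ and $\psi'$ are within $T\|\psi-\psi'\|_\infty$ in total variation, and each reward is 1-Lipschitz in $\psi$. So $\rho(\pi,\cdot)$ is Lipschitz, uniformly in $\pi$. We may therefore choose $\psi^1,\dots,\psi^N$ such that, for every $\pi$,
$$\sup_\psi\rho(\pi,\psi)\le\max_k\rho(\pi,\psi^k)+1.$$

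The vectors $(\rho(\pi,\psi^k))_{k\le N}$ form a convex set, since policies can be mixed. Let $\beta$ be the bound in Theorem 1 or Theorem 2. If this set were disjoint from $(-\infty,\beta+1)^N$, a separating hyperplane would give a prior on $\psi^1,\dots,\psi^N$ under which every such policy has Bayesian regret at least $\beta+1$. This contradicts the theorem.

Some policy therefore has $\sup_\psi\rho(\pi,\psi)\le\beta+2$. By (1), replacing $A^\circ$ with $A^*$ adds $O(\beta)$. The remaining statements follow because spare sensors may be left unused. ∎
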